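# How Far Does Perturbation Extrapolate? An Exact Scaling Law for Perturbed Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A perturbed language model corrupts its prefix at random before predicting the next token. We ask how many training prefixes are needed, and which ones, for its predictions to be determined within Hamming distance $\delta$ of the corpus when the base model is unrestricted. For token replacement at intensity $\beta\le 1/4$ on prefixes of length $L$, with $1\ll\delta\ll L$, the answer is
$$
(L/\delta)^{(\kappa+o(1))\delta},\qquad \kappa=1+\frac{1-2\beta}{\beta p_*},
$$
where $p_*$ is the largest replacement probability. Below this exponent, the extrapolation uncertainty of every corpus tends to one. Above it, that of a Hamming ball tends to zero. For uniform replacement we find $\kappa$ at every intensity. For corpora of polynomial size we find the exact limit of the best one-token uncertainty, which is a staircase. The proofs combine an isoperimetric inequality with a sharp threshold for approximating a product measure in $L_1$ by functions of low degree.

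*Keywords and phrases:* Extrapolation, isoperimetry, language models, low-degree approximation, perturbation.

## 1 Introduction

### 1.1 Overview

Cen et al. (2026a) introduced language models that predict from a randomly perturbed prefix. They measure extrapolation by the largest disagreement, within distance $\delta$ of the training support, between two models that agree on that support. Their robustness theorem bounds this *extrapolation uncertainty* for every base model class. When each token is replaced with probability $\beta$, the bound is $2\min\{(1-\beta)\delta,1\}$.

This bound does not improve as the corpus grows, and it is vacuous for $\beta\le1/2$. Yet a larger corpus should help. This paper determines how much it can help, and identifies corpora that are asymptotically best.

### 1.2 Motivation

The robustness bound compares a test prefix with one training prefix. Several training prefixes can do better, because they may be combined with weights of either sign.

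Suppose a test prefix arises from a training prefix by two substitutions, each changing the law of a perturbed token from $Q$ to $P$. Suppose the corpus also contains both single substitutions. In the expansion of $(P-tQ)\otimes(P-tQ)$, every term except $P\otimes P$ then comes from a training prefix. The error $\|P-tQ\|_1$ is therefore squared.

However, every prefix added to the corpus brings new neighbours at which we must predict. Choosing a corpus is thus an isoperimetric problem. We must also show that no arrangement of distant prefixes, with large cancelling weights, does better than the local construction.

### 1.3 Related works

Extrapolation uncertainty originates in the engression framework of Shen and Meinshausen (2025). The closest work is Cen et al. (2026a), whose model and definition we use. Cen et al. (2026b) learn the perturber and prove consistency of their estimator. We know of no earlier lower bound valid for all corpora, or of an earlier determination of an optimal corpus.

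Our starting duality is standard in optimal recovery (Micchelli and Rivlin, 1977). For binary symmetric noise, Lemma S2 below is in substance due to De et al. (2016), who build on Lovett and Zhang (2015). We follow their scheme for general channels, using a polynomial of the kind found in Buhrman et al. (1999). Complex analysis was applied to related linear programs by Moitra and Saks (2013) and Polyanskiy et al. (2017).

Low-degree approximation of likelihood ratios is well understood in $L_2$ (e.g., Kunisky, 2024). Polyanskiy and Samorodnitsky (2019) prove a sharp $L_2$ uncertainty principle on the hypercube and conjecture an $L_1$ version. Our Theorem 1 is an $L_1$ result for signed approximants on any finite alphabet. It concerns product measures and does not settle their conjecture. Its upper bound uses the familiar device of squaring a low-degree function, and its lower bound is modelled on Julia's lemma. The extremal role of balls recalls Harper (1966), although his theorem is not used.

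### 1.4 Contribution and organization

We establish four results: (i) a *sharp threshold* for low-degree approximation; (ii) an *isoperimetric* comparison of arbitrary corpora with balls; (iii) a *staircase* limit for polynomial corpora; and (iv) a *scaling law* with an explicit exponent. The same exponent governs learning from sampled tokens.

Section 2 describes the models and corpora, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplement.

## 2 Methodology

### 2.1 Models and perturbers

Let $\mathcal V$ be a vocabulary of fixed size $q\ge2$, and equip $\mathcal V^L$ with the Hamming distance $d$. A tokenwise perturber is given by a stochastic matrix $W$ with rows $W_a$, $a\in\mathcal V$. It maps a prefix $x$ to a draw from
$$
T_x=W_{x_1}\otimes\cdots\otimes W_{x_L}.
$$
Write $Tf(x)=\sum_yT_x(y)f(y)$ and $\nu T=\sum_x\nu(x)T_x$. We use the same notation for sequences indexed by any set of positions. The following is assumed throughout.

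**Assumption 1.** The matrix $W$ is invertible and has positive entries.

The main example is *token replacement*, as in Proposition 2 of Cen et al. (2026a), applied at all positions:
$$
W_a=(1-\beta)e_a+\beta Q_0,\qquad 0<\beta<1 .
$$
Here $e_a$ is the point mass at $a$, and $Q_0$ is a distribution with full support. Put $p_*=\max_aQ_0(a)$.

A base model $P_\theta(\cdot\mid y)$ defines the perturbed model $\sum_yT_x(y)P_\theta(\cdot\mid y)$. We allow all base models. Our upper bounds therefore hold for every base class, and our lower bounds limit any guarantee that is agnostic to that class.

### 2.2 Corpus design

A corpus is a nonempty set $\mathcal X\subseteq\mathcal V^L$. Our candidate is the ball $\mathcal B_r(o)$ of sequences with at most $r$ tokens different from a fixed token $o$. For $1\le r\le L$,
$$
|\mathcal B_r(o)|\le(eqL/r)^r. \tag{2.1}
$$

## 3 Theoretical analysis

The argument has four parts.

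- **Sharp threshold** (Theorem 1): the approximation error governing a ball falls from one to zero in a window of width $O(\sqrt n)$.
- **Isoperimetry** (Theorem 2): no corpus of comparable size does appreciably better than a ball.
- **Staircase** (Theorem 3): among polynomial corpora, improvements occur only at integer powers of $L$.
- **Scaling law** (Theorem 4 and Proposition 2): for growing $\delta$, the required corpus size has an explicit exponent.

### 3.1 Definitions and basic properties

**Definition 1 (Optimal extrapolation uncertainty).** Let $u(x'\mid\mathcal X)$ be the largest total variation distance at $x'$ between two perturbed models that agree on $\mathcal X$. Set
$$
\mathcal U_{\mathcal X}(\delta)=\max_{d(x',\mathcal X)\le\delta}u(x'\mid\mathcal X),
\qquad
\mathcal U^*_L(N,\delta)=\min_{1\le|\mathcal X|\le N}\mathcal U_{\mathcal X}(\delta).
$$

Thus $\mathcal U_{\mathcal X}$ is the uncertainty of Cen et al. (2026a), and $\mathcal U_L^*$ optimizes it over corpora.

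**Definition 2 (Low-degree error).** Let $Q,P,P_1,\dots,P_n$ be positive distributions on $\mathcal V$. Let $\mathcal L_{n,r}(Q)$ be the span of the measures $\mu\otimes Q^{\otimes([n]\setminus A)}$, where $|A|\le r$ and $\mu$ is any signed measure on $\mathcal V^A$. Set
$$
\mathcal E_r(P_1,\dots,P_n;Q)=\min_{G\in\mathcal L_{n,r}(Q)}\|P_1\otimes\cdots\otimes P_n-G\|_1,
$$
$$
\gamma(P,Q)=\max_{0\le\mu\le P}\Big\{2\Big(\sum_y\sqrt{\mu(y)Q(y)}\Big)^2-\sum_y\mu(y)\Big\}.
$$

Equivalently, $\mathcal E_r$ is the $L_1(Q^{\otimes n})$ distance from the likelihood ratio to sums of functions of at most $r$ coordinates.

**Proposition 1 (Basic properties).**

(i) *(Duality.)* We have $u(x'\mid\mathcal X)=\min_\nu\|T_{x'}-\nu T\|_1$, where $\nu$ ranges over signed measures on $\mathcal X$.

(ii) *(Monotonicity.)* For $m\le n$,
$$
\mathcal E_{r+n-m}(P_1,\dots,P_n;Q)\le\mathcal E_r(P_1,\dots,P_m;Q)\le\mathcal E_r(P_1,\dots,P_n;Q).
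$$

(iii) *(Computing $\gamma$.)* Choose $\lambda>0$ with
$$
\Phi(\lambda):=\sum_y\min\big\{Q(y),\sqrt{P(y)Q(y)}/\lambda\big\}=\tfrac12,
$$
and put $h=(\lambda\sqrt{Q/P}-1)_+$. Then $\mathbb E_Q(1+h)^{-1}=1/2$ and $\gamma(P,Q)=\mathbb E_Ph$. If $P\ne Q$, then $0<\gamma(P,Q)<1$.

### 3.2 Extrapolation guarantees of the best corpus

**Theorem 1 (Sharp threshold).** Let $Q,P_1,\dots,P_n$ belong to a fixed finite family of positive distributions, and put
$$
r^*=\sum_{j=1}^n\{1-\gamma(P_j,Q)\}.
$$
There is a constant $C$, depending only on the family, such that for every $t>0$ and integer $r\ge0$:

(i) if $r\ge r^*+t$, then $\mathcal E_r(P_1,\dots,P_n;Q)\le2e^{-t^2/(4n)}$;

(ii) if $r\le r^*-t$, then $\mathcal E_r(P_1,\dots,P_n;Q)\ge1-Cn/t^2$.

The error is always at most one, so below the threshold no approximant is appreciably better than zero. For example, take $Q$ uniform on two letters and every $P_j$ Bernoulli$(p)$. Then $r^*=\{1-2\sqrt{p(1-p)}\}n$.

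To pass to corpora, let $b$ range over $(\mathcal V\setminus\{a\})^n$ and define
$$
\underline\omega(n,r)=\min_a\min_b\mathcal E_r(W_{b_1},\dots,W_{b_n};W_a),
\qquad
\overline\omega(n,r)=\min_a\max_b\mathcal E_r(W_{b_1},\dots,W_{b_n};W_a).
$$
Neither quantity depends on $L$. They are equal for replacement with uniform $Q_0$, by relabelling tokens separately at each position.

**Theorem 2 (Isoperimetry).** Let $r\ge0$ and $\delta\ge1$ be integers, and put $n=r+\delta$.

(i) For some token $o$, the ball $\mathcal X=\mathcal B_r(o)$ satisfies $\mathcal U_{\mathcal X}(\delta)\le\overline\omega(n,r)$.

(ii) There is $C=C(W)$ with the following property. If $\eta\in(0,1)$, $\sigma\in\{0,\dots,\delta-1\}$ and
$$
N\,2^n\left[\frac{Cn\{n+\log(2N/\eta)\}}{(\sigma+1)L}\right]^{r+1}<1, \tag{3.1}
$$
then every corpus with at most $N$ prefixes satisfies $\mathcal U_{\mathcal X}(\delta)\ge\underline\omega(n,r+\sigma)-\eta$.

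The idea behind (ii) is that a small corpus must have an exposed point, near which it supplies no more information than a ball. Its distant prefixes can then be filtered out, whatever weights they carry.

**Theorem 3 (Staircase).** Fix $\delta\ge1$ and a non-integer $\alpha>0$, and put $r=\lfloor\alpha\rfloor$. As $L\to\infty$, every limit point of $\mathcal U_L^*(\lfloor L^\alpha\rfloor,\delta)$ lies in
$$
[\,\underline\omega(r+\delta,r),\ \overline\omega(r+\delta,r)\,].
$$
In particular, the limit exists for uniform replacement. For token replacement with any $\beta$ and $Q_0$,
$$
\lim_{L\to\infty}\mathcal U_L^*(\lfloor L^\alpha\rfloor,1)
=\left(\frac{1-\beta}{\max\{1/2,\ 1-\beta+\beta p_*\}}\right)^{\lfloor\alpha\rfloor+1}. \tag{3.2}
$$

Hence $L^{0.99}$ optimally chosen prefixes are asymptotically no better than one. Each further power of $L$ multiplies the one-token uncertainty by the same constant.

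For growing $\delta$, define
$$
\gamma_+=\max_a\max_{b\ne a}\gamma(W_b,W_a),\qquad
\gamma_-=\max_a\min_{b\ne a}\gamma(W_b,W_a),
$$
and put $\underline\kappa=1/\gamma_+-1$ and $\overline\kappa=1/\gamma_--1$.

**Theorem 4 (Scaling law).** Let $\delta\to\infty$ with $\delta/L\to0$. For fixed $k>0$ and $N=\lfloor(L/\delta)^{k\delta}\rfloor$,
$$
\mathcal U_L^*(N,\delta)\longrightarrow
\begin{cases}1,&k<\underline\kappa,\\ 0,&k>\overline\kappa.\end{cases}
$$
The second limit is attained by balls. If $\underline\kappa=\overline\kappa=\kappa$, then for every fixed $\varepsilon\in(0,1)$, the smallest corpus with uncertainty at most $\varepsilon$ has size $(L/\delta)^{(\kappa+o(1))\delta}$.

The theorem concerns exact agreement on the corpus. Sampling noise does not change its exponents.

**Corollary 5 (Learnability).** In the setting of Theorem 4, suppose next tokens are drawn independently from an unknown perturbed model, at prefixes fixed in advance. Measure error by the largest total variation error within distance $\delta$ of those prefixes.

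(i) If $k>\overline\kappa$, some design with at most $N$ prefix–token pairs admits an estimator whose error tends to zero in probability, uniformly over the model.

(ii) If $k<\underline\kappa$, then for every design with at most $N$ distinct prefixes and every estimator, some model gives error at least $1/2-o(1)$ with probability at least $1/2$.

We finish by evaluating the exponent.

**Proposition 2 (The exponent of token replacement).** We have $\underline\kappa=\overline\kappa=\kappa$ in both of the following cases.

(i) For any $Q_0$ and $\beta\le1/4$,
$$
\kappa=1+\frac{1-2\beta}{\beta p_*}.
$$

(ii) For uniform $Q_0$ and any $\beta$, put $B=\beta/q$, $A=1-\beta+B$ and $S=\sqrt{AB}+(q-2)B$. Then
$$
\frac1{1+\kappa}=
\begin{cases}
B/(2A-1),& S+B\le1/2,\\
2(S+\sqrt{AB})^2-1,& S\sqrt{B/A}+B\ge1/2,\\
2S^2/(1-2B)-(1-A),&\text{otherwise}.
\end{cases}
$$
For $q=2$ this gives
$$
\kappa=\frac2\beta-3\quad(\beta\le\tfrac12),
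\qquad
\kappa=\frac{2(1-\beta)^2}{1-2(1-\beta)^2}\quad(\beta\ge\tfrac12).
$$

**Remark 1.** At the intensity $0.025$ used in the experiments of Cen et al. (2026a), replacement has $\kappa=77$ for two equally likely tokens, and $\kappa=761$ when $p_*=0.05$. At low intensity, the replacement law matters only through its largest atom.

**Remark 2.** For uniform replacement, symmetry allows a ball to have any centre. Replacing an arbitrary corpus by its $r$-neighbourhood therefore guarantees uncertainty at most $\overline\omega(r+\delta,r)$.

## 4 Concluding remarks

Token replacement supports extrapolation at every positive intensity, without assumptions on the base model. The corpus it requires is nevertheless large, and no design improves on the exponent of a Hamming ball in the cases of Proposition 2. Extrapolation from substantially smaller corpora must draw on the structure of the base class.

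Our asymptotics keep the vocabulary fixed, and the constants depend on $W$. For general $W$, including non-uniform replacement at high intensity, the two exponents in Theorem 4 may differ. We do not determine the exact exponent when $\delta$ is proportional to $L$. Insertion and deletion, which shift positions, are not covered.

# Supplement

## S1 Auxiliary results

Define $c>0$ by
$$
e^{-c}=\max_{a\ne b}\sum_y\sqrt{W_a(y)W_b(y)}.
$$
Let $w\ge1$ be the largest absolute row sum of $W^{-1}$. For a set $J$ of positions, $d_{J^c}$ denotes Hamming distance outside $J$.

We use finite-dimensional duality in the following form. For a subspace $\mathcal L$ of signed measures,
$$
\min_{G\in\mathcal L}\|\mu-G\|_1=\max\{\mu(f):\|f\|_\infty\le1,\ G(f)=0\text{ for all }G\in\mathcal L\}. \tag{S1}
$$

**Lemma S1 (Filter).** Let $\mathcal F$ contain at most $N$ sequences, all at distance greater than $R$ from $x^0$. There is a set $\Omega$ with $T_{x^0}(\Omega)\ge1-Ne^{-cR}$ and $T_x(\Omega)\le e^{-cR}$ for all $x\in\mathcal F$.

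**Lemma S2 (Sparse inversion).** There is $C_1=C_1(W)$ such that, for every $L$, every signed measure $\nu$ with at most $N$ atoms satisfies
$$
\|\nu\|_1\le(2N)^{C_1}\|\nu T\|_1.
$$

**Lemma S3 (Localization).** Let $|\mathcal X|\le N$, $\eta\in(0,1)$ and $R=c^{-1}(C_1+2)\log(2N/\eta)$. Suppose $g:\mathcal V^J\to[-1,1]$ satisfies $Tg(x_J)=0$ for every $x\in\mathcal X$ with $d_{J^c}(x,x')\le R$. Then
$$
u(x'\mid\mathcal X)\ge Tg(x'_J)-\eta.
$$

**Lemma S4 (An exposed prefix).** Let $r\ge0$ and $0\le\sigma<\delta$ be integers. Put $n=r+\delta$ and $\Lambda=(R+2n)/(\sigma+1)$, where $R>0$. Suppose $1\le|\mathcal X|\le N$ and
$$
N2^n(q\Lambda n/L)^{r+1}<1. \tag{S2}
$$
Then there are a token $a$, an integer $0\le k\le r$, a set $J$ of $k+\delta$ positions, and a prefix $x'$ with $d(x',\mathcal X)\le\delta$, such that:

(a) $x'_j\ne a$ for all $j\in J$;

(b) every $x\in\mathcal X$ with $d_{J^c}(x,x')\le R$ differs from $a$ in at most $k+\sigma$ positions of $J$.

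## S2 Proofs of lemmas

**Proof of Lemma S1.** Take $\Omega=\{y:T_{x^0}(y)>T_x(y)\text{ for all }x\in\mathcal F\}$. For each $x\in\mathcal F$,
$$
\sum_y\min\{T_{x^0}(y),T_x(y)\}\le\sum_y\sqrt{T_{x^0}(y)T_x(y)}\le e^{-cR}.
$$
The left side bounds both $T_x(\Omega)$ and $T_{x^0}(\{y:T_{x^0}(y)\le T_x(y)\})$. A union bound finishes the proof. ∎

**Proof of Lemma S2.** Fix an integer $K\ge2$, depending only on $c$, such that
$$
eK^32^{-\sqrt K}\le\tfrac14,\qquad 4\log(eK)\le cK,\qquad cK^3\ge4\log2 .
$$
Put $s=\lceil\log_2(4N)\rceil$, $R=K^3s$, $m=K^2s$ and $D=2m\le R$. Then $e^{-cR/2}\le(4N)^{-2}$.

*Step 1: a polynomial.* Let $\mathsf C_m$ be the Chebyshev polynomial of degree $m$, and set
$$
\varphi(j)=\frac{\mathsf C_m(1+(s-j)/R)}{\mathsf C_m(1+s/R)}\prod_{i=1}^s\Big(1-\frac ji\Big).
$$
This polynomial has degree at most $D$, equals one at $0$, and vanishes at $1,\dots,s$.

For $t\in[0,1]$ we have $\mathsf C_m(1+t)\ge\frac12(1+\sqrt t)^m\ge2^{m\sqrt t-1}$. For integers $s<j\le R$, the numerator has modulus at most one, and the product has modulus $\binom{j-1}s\le(eK^3)^s$. Hence
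$$
|\varphi(j)|\le2\big(eK^32^{-\sqrt K}\big)^s\le2^{-s}\le\frac1{4N},\qquad j=1,\dots,R.
$$
Write $\varphi(j)=\sum_{k\le D}\varphi_k\binom jk$. The coefficient $\varphi_k$ is the $k$th forward difference of $\varphi$ at zero, so $|\varphi_k|\le2^k$.

*Step 2: isolating the largest atom.* Let $x^0$ maximize $|\nu|$, and put $\Delta(x)=\{i:x_i\ne x_i^0\}$. Call an atom $x$ *near* if $|\Delta(x)|\le R$, and *far* otherwise. Let $\mathcal A$ consist of the sets of size at most $D$ that lie in $\Delta(x)$ for some near atom $x$. Define
$$
\ell(x)=\sum_{A\in\mathcal A}\varphi_{|A|}\mathbf 1\{A\subseteq\Delta(x)\}.
$$
At every near atom, $\ell(x)=\varphi(|\Delta(x)|)$. Moreover,
$$
\|\ell\|_\infty\le H:=\sum_{A\in\mathcal A}|\varphi_{|A|}|\le N(2eR/D)^D=N(eK)^{2R/K}\le Ne^{cR/2}.
$$
Apply Lemma S1 to $x^0$ and the far atoms, and set $F(x)=\ell(x)T_x(\Omega)$. Then $F(x^0)\ge3/4$. At other near atoms, $|F|\le1/(4N)$ by Step 1. At far atoms, $|F|\le He^{-cR}\le1/(4N)$. Therefore
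$$
|\nu(F)|\ge|\nu(x^0)|/2\ge\|\nu\|_1/(2N).
$$

*Step 3: inversion.* Let $M_A$ be multiplication by $\mathbf 1\{A\subseteq\Delta(\cdot)\}$. The operator $T^{-1}M_AT$ is a tensor product. Its factors outside $A$ are identities, and its factors in $A$ have supremum-norm operator norm at most $w$. Thus $F=Tf$, where
$$
f=\sum_{A\in\mathcal A}\varphi_{|A|}T^{-1}M_AT\mathbf 1_\Omega,\qquad \|f\|_\infty\le Hw^D.
$$
Since $\nu(F)=(\nu T)(f)$, we obtain $\|\nu\|_1\le2NHw^D\|\nu T\|_1$. Both $R$ and $D$ are $O(\log 2N)$, which proves the claim. ∎

**Proof of Lemma S3.** Let $\nu$ attain the minimum in Proposition 1(i). That minimum is at most one, so $\|\nu T\|_1\le2$. Lemma S2 gives $\|\nu\|_1\le2(2N)^{C_1}$.

On the positions $J^c$, apply Lemma S1 to $x'$ and those $x\in\mathcal X$ with $d_{J^c}(x,x')>R$. Put $f=g\otimes\mathbf 1_\Omega$. Then $Tf$ vanishes at the other points of $\mathcal X$, so $|Tf|\le e^{-cR}$ on all of $\mathcal X$. Also $Tf(x')\ge Tg(x'_J)-Ne^{-cR}$. Hence
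$$
u(x'\mid\mathcal X)\ge(T_{x'}-\nu T)(f)\ge Tg(x'_J)-\{N+2(2N)^{C_1}\}e^{-cR}.
$$
The last term is at most $(2N)^{C_1+2}e^{-cR}\le\eta$ in modulus. ∎

**Proof of Lemma S4.** Fix $x^0\in\mathcal X$ and let $a$ be its most frequent token. It occupies at least $L/q$ positions, and $L/q>n$ by (S2), since $\Lambda\ge1$. Choose a uniformly random set $I$ of $n$ of these positions, and write $\chi(x)=|\{i\in I:x_i\ne a\}|$.

If $d(x,x^0)\le\Lambda n$, then
$$
\mathbb P\{\chi(x)>r\}\le\binom n{r+1}(q\Lambda n/L)^{r+1}.
$$
By (S2), we may fix $I$ so that $\chi(x)\le r$ for every such $x\in\mathcal X$.

Let $z\in\mathcal X$ maximize $\chi(x)-d(x,x^0)/\Lambda$. The value at $x^0$ is zero and $\chi\le n$, so $d(z,x^0)\le\Lambda n$. Consequently $k:=\chi(z)\le r$.

At least $\delta$ positions of $I$ carry the token $a$ in $z$. Change $\delta$ of them to obtain $x'$, and let $J=\{i\in I:x_i'\ne a\}$. Then $|J|=k+\delta$ and (a) holds.

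If $x\in\mathcal X$ and $d_{J^c}(x,x')\le R$, then $d(x,z)\le R+n$, because $z$ and $x'$ agree outside $J$. Maximality of $z$ and the triangle inequality give
$$
\chi(x)\le k+(R+n)/\Lambda<k+\sigma+1 .
$$
This proves (b). ∎

## S3 Proofs of theorems

**Proof of Theorem 1.** Write $\gamma_j=\gamma(P_j,Q)$.

*Part (i).* Let $\mu_j$ attain the maximum defining $\gamma_j$, and let $s_j\in(0,1]$ be its mass. Put $P_j'=\mu_j/s_j$ and write $P_j=s_jP_j'+(1-s_j)P_j''$, with $P_j''$ a distribution. With $b_j=\sum_y\sqrt{P_j'(y)Q(y)}$, we have $\gamma_j=s_j(2b_j^2-1)$.

Include each $j$ independently in a random set $A$ with probability $s_j$. Then $\bigotimes_jP_j$ is the expectation of
$$
P_A=\bigotimes_{j\in A}P_j'\otimes\bigotimes_{j\notin A}P_j''.
$$
For fixed $A$, expand $\psi=\prod_{j\in A}\sqrt{P_j'/Q}$ as $\sum_{B\subseteq A}\psi_B$, where
$$
\psi_B=\prod_{j\in B}\Big(\sqrt{P_j'/Q}-b_j\Big)\prod_{j\in A\setminus B}b_j
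$$
and the $j$th factor is evaluated at $y_j$. These functions are orthogonal in $L_2(Q^{\otimes A})$, and
$$
\|\psi_B\|_2^2=\prod_{j\in B}(1-b_j^2)\prod_{j\in A\setminus B}b_j^2 .
$$
Use these numbers as the conditional law of a random subset $B$ of $A$. Then $Z=n-|A|+2|B|$ is a sum of $n$ independent variables with values in $\{0,1,2\}$. Its mean is
$$
\sum_j\{1-s_j+2s_j(1-b_j^2)\}=r^*.
$$
Let $\phi$ be the sum of those $\psi_B$ for which $n-|A|+2|B|\le r$, and put
$$
G_A=(\phi^2Q^{\otimes A})\otimes\bigotimes_{j\notin A}P_j''.
$$
The term of $G_A$ indexed by $B,B'$ has a factor $Q$ at every position outside $B\cup B'\cup A^c$. That set has at most $r$ elements, so $G_A\in\mathcal L_{n,r}(Q)$. By Cauchy–Schwarz,
$$
\|P_A-G_A\|_1\le\|\psi-\phi\|_2\|\psi+\phi\|_2\le2\sqrt{\mathbb P(Z>r\mid A)}.
$$
Averaging over $A$, and applying Jensen's and Hoeffding's inequalities, gives
$$
\mathcal E_r\le2\sqrt{\mathbb P(Z>r)}\le2e^{-t^2/(4n)}.
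$$

*Part (ii).* For $h>0$, define
$$
m_h(\zeta)=\frac{(1+h)\zeta+1-h}{1+h+(1-h)\zeta},
$$
and let $m_0\equiv1$. Each $m_h$ is analytic near the closed unit disc and has modulus one on the unit circle. Furthermore,
$$
m_h(1)=1,\qquad m_h'(1)=h,\qquad m_h(0)=\frac2{1+h}-1.
$$
Let $h_j$ be given by Proposition 1(iii) for $(P_j,Q)$. Its two properties have the following consequences.

First, $\mathbb E_{y\sim Q}\,m_{h_j(y)}(\zeta)$ vanishes at $\zeta=0$.

Second, the smooth function
$$
\phi_j(\theta)=e^{-\mathrm i\gamma_j\theta}\,\mathbb E_{y\sim P_j}m_{h_j(y)}(e^{\mathrm i\theta})
$$
satisfies $|\phi_j|\le1$, $\phi_j(0)=1$ and $\phi_j'(0)=0$. The family is finite, so $|\phi_j(\theta)-1|\le C_0\theta^2$ on $[-\pi,\pi]$ for a common $C_0$. It follows that
$$
\Big|\prod_j\phi_j(\theta)-1\Big|\le C_0n\theta^2. \tag{S3}
$$

Put $\Gamma=\sum_j\gamma_j$, $k=\lfloor\Gamma\rfloor$ and $M=\lceil t\rceil-1$. Since $n-r\ge\Gamma+t$, we have $k+M<n-r$.

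The Jackson kernel (DeVore and Lorentz, 1993, Chapter 7) provides a nonnegative trigonometric polynomial $\mathcal K$ of degree at most $M$ with
$$
\int_{-\pi}^{\pi}\mathcal K(\theta)\,d\theta=1,\qquad
\int_{-\pi}^{\pi}\theta^2\mathcal K(\theta)\,d\theta\le\frac{C'}{(M+1)^2},
$$
where $C'$ is absolute. Define
$$
f(y)=\operatorname{Re}\int_{-\pi}^{\pi}\mathcal K(\theta)e^{-\mathrm ik\theta}\prod_{j=1}^nm_{h_j(y_j)}(e^{\mathrm i\theta})\,d\theta .
$$
Then $\|f\|_\infty\le1$.

For $G\in\mathcal L_{n,r}(Q)$, the function $\sum_yG(y)\prod_jm_{h_j(y_j)}(\zeta)$ vanishes to order at least $n-r$ at zero. Indeed, each spanning measure has at least $n-r$ factors $Q$. The integral defining $G(f)$ involves only Taylor coefficients of index at most $k+M$. Hence $G(f)=0$.

On the other hand, (S3) gives
$$
\Big(\bigotimes_jP_j\Big)(f)
=\operatorname{Re}\int\mathcal K(\theta)e^{\mathrm i(\Gamma-k)\theta}\prod_j\phi_j(\theta)\,d\theta
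\ge1-\Big(\frac12+C_0n\Big)\frac{C'}{t^2}.
$$
The result follows from (S1). ∎

**Proof of Theorem 2.** The rows of $W$ span all signed measures on $\mathcal V$. Therefore
$$
\mathcal L_{m,r}(W_a)=\operatorname{span}\{T_x:x\in\mathcal V^m\text{ has at most }r\text{ tokens different from }a\}. \tag{S4}
$$

*Part (i).* Let $o$ attain the minimum defining $\overline\omega(n,r)$. A prefix $x'$ within distance $\delta$ of $\mathcal B_r(o)$ differs from $o$ on a set $J$ of at most $n$ positions. If $|J|\le r$, then $x'$ is in the corpus. Otherwise, use only the prefixes of the ball that equal $o$ outside $J$. By (S4) and Proposition 1(i)–(ii),
$$
u(x'\mid\mathcal X)\le\mathcal E_r\big((W_{x_j'})_{j\in J};W_o\big)\le\overline\omega(n,r).
$$

*Part (ii).* Take $R$ as in Lemma S3 and $C=q\max\{2,(C_1+2)/c\}$. Then (3.1) implies (S2). Let $a,k,J,x'$ be given by Lemma S4.

By (S1), there is $g:\mathcal V^J\to[-1,1]$ that annihilates $\mathcal L_{k+\delta,k+\sigma}(W_a)$ and satisfies
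$$
Tg(x_J')=\mathcal E_{k+\sigma}\big((W_{x_j'})_{j\in J};W_a\big).
$$
Append $r-k$ further factors $W_b$ with $b\ne a$. The first inequality of Proposition 1(ii) and Lemma S4(a) show that this value is at least $\underline\omega(n,r+\sigma)$. By Lemma S4(b) and (S4), $g$ satisfies the hypothesis of Lemma S3. That lemma completes the proof. ∎

**Proof of Theorem 3.** A ball of radius $r$ has $O(L^r)$ elements, so it is admissible for large $L$. With $\sigma=0$ and fixed $\eta$, the left side of (3.1) is $O(L^{\alpha-r-1}\log^{r+1}L)$, which tends to zero. Apply Theorem 2 and let $\eta\downarrow0$ to obtain the first claim.

For (3.2), we first show that
$$
\mathcal E_{n-1}(P_1,\dots,P_n;Q)=\prod_j\min_{t\in\mathbb R}\|P_j-tQ\|_1. \tag{S5}
$$
The upper bound follows by expanding $\bigotimes_j(P_j-t_jQ)$. For the lower bound, take the product of the one-coordinate maximizers in (S1). Each has mean zero under $Q$, so their product annihilates $\mathcal L_{n,n-1}(Q)$.

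For token replacement, put $\rho=1-\beta$ and $s=1-t$. For $a\ne b$,
$$
\|W_b-tW_a\|_1=|\rho+sW_a(b)|+|\rho-sW_a(a)|+|s|\{1-W_a(a)-W_a(b)\}.
$$
This convex, piecewise linear function of $s$ is minimized at one of $0$, $\rho/W_a(a)$ and $-\rho/W_a(b)$. Its minimum is therefore
$$
\rho\big/\max\{1/2,\ W_a(a),\ W_a(b)\}.
$$
The denominator is at most $\max\{1/2,1-\beta+\beta p_*\}$. Equality holds for every $b\ne a$ when $Q_0(a)=p_*$. By (S5), both $\underline\omega(r+1,r)$ and $\overline\omega(r+1,r)$ equal the right side of (3.2). ∎

**Proof of Theorem 4.** Suppose $k>\overline\kappa$. Choose $k'\in(\overline\kappa,k)$, and put $r=\lceil k'\delta\rceil$ and $n=r+\delta$. Take $a$ attaining $\gamma_-$. For every choice of $b_1,\dots,b_n\ne a$,
$$
r-r^*\ge r-(1-\gamma_-)n\ge\gamma_-(k'-\overline\kappa)\delta .
$$
Theorem 1(i) gives $\overline\omega(n,r)\to0$. By (2.1), the ball has at most $(L/\delta)^{(k'+o(1))\delta}\le N$ elements. Theorem 2(i) proves the second limit.

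Suppose now that $k<\underline\kappa$. Choose $k'\in(k,\underline\kappa)$ and put
$$
\tau=\gamma_+(\underline\kappa-k')/2\in(0,1),\qquad
r=\lfloor k'\delta\rfloor,\qquad
\sigma=\lfloor\tau\delta\rfloor,\qquad
\eta=1/\delta .
$$
With $n=r+\delta$, every choice of $a$ and $b_1,\dots,b_n\ne a$ satisfies
$$
r^*-(r+\sigma)\ge(1-\gamma_+)\delta-\gamma_+r-\sigma\ge\tau\delta .
$$
Theorem 1(ii) gives $\underline\omega(n,r+\sigma)\to1$.

The expression in square brackets in (3.1) is $O\{(\delta/L)\log(L/\delta)\}$. The logarithm of the left side of (3.1) is therefore at most
$$
\{k-k'+o(1)\}\,\delta\log(L/\delta),
$$
which is eventually negative. Theorem 2(ii) proves the first limit. The final assertion follows because $\mathcal U_L^*$ is nonincreasing in $N$. ∎

**Proof of Corollary 5.** For (i), use the ball $\mathcal X$ from the preceding proof. For each test prefix $x'$, the proof of Theorem 2(i) supplies $\nu$ on $\mathcal X$ with $\|T_{x'}-\nu T\|_1\le\overline\omega(n,r)\le1$. Its atoms vary in at most $n$ positions. Inverting $T$ on those positions gives $\|\nu\|_1\le2w^n$.

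Put $\xi=w^{-n}/\delta$, and draw $M=\lceil\xi^{-2}\log(2^q|\mathcal X|)\rceil$ tokens at each prefix. Apply Hoeffding's inequality with a union bound over prefixes and subsets of $\mathcal V$. With probability tending to one, every empirical law is within $\xi$ of the truth in total variation.

Output any perturbed model within $\xi$ of all the empirical laws, if one exists. On the above event, it is within $2\xi$ of the truth on $\mathcal X$. Its error at $x'$ is then at most
$$
\overline\omega(n,r)+2\xi\|\nu\|_1\le\overline\omega(n,r)+4/\delta\longrightarrow0 .
$$
Finally, $\log M=o\{\delta\log(L/\delta)\}$, so $M|\mathcal X|\le N$ eventually.

For (ii), Theorem 4 gives two models that generate the same data law but are at distance $1-o(1)$ at an admissible test prefix. Every estimate is at least half this distance from one of them. For one of the two models, this happens with probability at least $1/2$. ∎

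## S4 Proofs of propositions

**Proof of Proposition 1.** *Part (i).* For two base models and a set $A$ of tokens, the function $f=P_\theta(A\mid\cdot)-P_{\theta'}(A\mid\cdot)$ takes values in $[-1,1]$. If the perturbed models agree on $\mathcal X$, then $Tf=0$ there.

Conversely, take any $f$ with these two properties. Let one base model give two fixed tokens the probabilities $(1+f)/2$ and $(1-f)/2$, and let the other exchange them. Their perturbed versions are at distance $|Tf(x)|$ at every $x$. Hence
$$
u(x'\mid\mathcal X)=\max\{Tf(x'):\|f\|_\infty\le1,\ Tf=0\text{ on }\mathcal X\},
$$
and (S1) applies.

*Part (ii).* For the first inequality, tensor an optimal approximant with $P_{m+1}\otimes\cdots\otimes P_n$. For the second, marginalize an optimal approximant to the first $m$ coordinates.

*Part (iii).* The function $\Phi$ is continuous, with limits one at zero and zero at infinity, so $\lambda$ exists. The identity $Q/(1+h)=\min\{Q,\sqrt{PQ}/\lambda\}$ gives $\mathbb E_Q(1+h)^{-1}=1/2$. For $0\le\mu\le P$, Cauchy–Schwarz now yields
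$$
2\Big(\sum_y\sqrt{\mu Q}\Big)^2-\sum_y\mu\ \le\ \sum_y\mu(1+h)-\sum_y\mu\ \le\ \mathbb E_Ph .
$$
Both inequalities are equalities for $\mu=\min\{P,\lambda^2Q\}=\lambda^2Q/(1+h)^2$, because this $\mu$ equals $P$ wherever $h>0$. Thus $\gamma=\mathbb E_Ph$.

Since $h\not\equiv0$, we have $\gamma>0$. Finally, the objective is at most $\sum_y\mu\le1$, and it equals one only if $\mu=P=Q$. ∎

**Proof of Proposition 2.** Take $P=W_b$ and $Q=W_a$ with $a\ne b$.

*Part (i).* Put $B=\beta Q_0(a)$ and $A=1-\beta+B>1/2$. Let $\lambda=2\sqrt{AB}/(2A-1)$. The inequality $\lambda\le1$ is equivalent to $4A\beta\le1$, which holds by assumption.

Since $Q/P\le1$ away from $a$, the function $h$ vanishes there. Also $1+h(a)=2A/(2A-1)$. Hence
$$
\Phi(\lambda)=(A-\tfrac12)+(1-A)=\tfrac12,
\qquad
\gamma(W_b,W_a)=\frac B{2A-1}=\frac{\beta Q_0(a)}{1-2\beta+2\beta Q_0(a)} .
$$
This does not depend on $b$ and increases with $Q_0(a)$. So $\gamma_+=\gamma_-$, with both attained at $Q_0(a)=p_*$, and the formula follows.

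*Part (ii).* By symmetry, $\gamma(W_b,W_a)$ does not depend on the pair. We have $\Phi=1$ up to $\lambda=\sqrt{B/A}$, and thereafter
$$
\Phi(\lambda)=
\begin{cases}
\sqrt{AB}/\lambda+1-A,&\sqrt{B/A}\le\lambda\le1,\\
S/\lambda+B,&1\le\lambda\le\sqrt{A/B},\\
(S+\sqrt{AB})/\lambda,&\lambda\ge\sqrt{A/B}.
\end{cases}
$$
The values $\Phi(1)=S+B$ and $\Phi(\sqrt{A/B})=S\sqrt{B/A}+B$ determine which interval contains the solution of $\Phi(\lambda)=1/2$.

In the three intervals, the solution is respectively
$$
\frac{2\sqrt{AB}}{2A-1},\qquad\frac{2S}{1-2B},\qquad2(S+\sqrt{AB}).
$$
The corresponding values of $\mathbb E_Ph$ are
$$
\frac B{2A-1},\qquad\lambda S-(1-A),\qquad\lambda(S+\sqrt{AB})-1,
$$
as claimed.

When $q=2$, the first two values both equal $\beta/\{2(1-\beta)\}$. The third applies exactly when $\beta\ge1/2$, and equals $8AB-1=1-2(1-\beta)^2$. Substituting into $\kappa=1/\gamma-1$ finishes the proof. ∎
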